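# On a Short Proof of the Error Bounds for Analog Gradient Descent over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Gradient-Based Multiple Access (GBMA), wireless nodes send their local gradients simultaneously, and a server takes a gradient step along the faded, noisy sum. Sery and Cohen gave finite-sample error bounds for this algorithm. We give a short, self-contained proof of their main bound, for strongly convex objectives, with the same constants and the whole stepsize range. It rests on two facts: variances of independent terms add, and the slope of an affine function is controlled by its values on a sphere. No interpolation inequality, co-coercivity theorem or Hessian is needed. For convex objectives, one telescoping sum proves their bound for equal channel gains. We show that their convex bound for fading channels is false as stated, and the same sum proves a corrected version.

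## I. Introduction

Suppose that $N$ wireless nodes hold loss functions $f_1,\dots,f_N$, and that a server must find

$$\theta^*\in\arg\min_{\theta\in\Theta}F(\theta),\qquad F\triangleq\frac1N\sum_{n=1}^N f_n. \tag{1}$$

### A. Learning over a Multiple Access Channel

A multiple access channel (MAC) adds the signals sent through it, so it can aggregate gradients using bandwidth that does not grow with $N$. The GBMA algorithm of Sery and Cohen [1] does this without inverting the channel gains. Their Theorem 1 shows that, for strongly convex $F$, the error decays geometrically to a floor set by the fading and the receiver noise. Their Theorem 2 treats convex $F$. All references to [1] are to its August 2019 arXiv version.

### B. Main Results

**A short proof for strongly convex objectives.** We prove Theorem 1 of [1] in full. The original proof has more than twenty displayed steps. It also imports an interpolation inequality [2, Thm. 2.1.12]. That inequality is derived from co-coercivity of a shifted function, which in turn comes from a refined lower bound on the Taylor remainder. We replace this chain by one observation about a sphere (Lemma 1). The complete proof consists of (2), (4), (5), Lemma 1 and Appendix A, and it quotes no optimization result.

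**The convex case.** We prove Theorem 2(a) of [1] as stated. Theorem 2(b) cannot be proved as stated, because Section VI gives a counterexample. We prove its bound after adding the missing fading term to its hypothesis.

### C. Related Work

Later papers extend GBMA to momentum, assuming bounded gradient moments [3], and to heavy-tailed interference [4]. Short analyses of stochastic gradient descent (SGD) appear in [5], [6]. They use smaller stepsizes and a weaker contraction factor, so they do not give Theorem 1 at full strength.

The closest analysis we know is that of Merad and Gaïffas [7, proof of Prop. 1]. They split an SGD step into a contractive mean and centered noise. We use the same standard split, after which the substantial step is the sharp contraction.

That contraction is classical. It is usually obtained from the interpolation inequality, or from the eigenvalues of the Hessian [8], which requires second derivatives or a smoothing argument. Our proof is a geometric form of the four-point argument of Berger, Absil, Jungers and Nesterov [9, Thm. 4.1]; see also [10, Lemma 2.1]. Those proofs add four Taylor inequalities and then tune a free parameter. Working on a sphere reaches the same test points without the summation or the tuning.

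The potential used in the convex case is standard [11], [12]. The counterexample adapts the nonsmooth construction of Harvey, Liaw, Plan and Randhawa [13], which we smooth and run with a random number of effective steps. Last-iterate upper and lower bounds with logarithmic factors, for general noise models, are given in [14] and [15] respectively.

*Notation:* Norms are Euclidean, and $\mathbb E_k$ is expectation given $\theta_0,\dots,\theta_k$.

## II. System Model and Problem Statement

Each $f_n$ is convex, and its gradient $g_n$ is $L_n$-Lipschitz. Put $\overline L\triangleq\max_n L_n$. The set $\Theta\subset\mathbb R^d$ is compact and convex with diameter $\delta$. It contains $\theta^*$ in its interior, so $\nabla F(\theta^*)=0$.

We make explicit two conventions used in the proofs of [1]. First, the convexity and smoothness assumptions hold on all of $\mathbb R^d$, since the iterates are not projected and may leave $\Theta$. Second, in Theorem 1, each $f_n$ has a global minimizer $\theta_n^*\in\Theta$. Section VI-A shows that the theorem fails without this. It gives

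$$\|g_n(\theta)\|\le\overline L\,\|\theta-\theta_n^*\|\le\overline L\,\big(\|\theta-\theta^*\|+\delta\big). \tag{2}$$

## III. Gradient-Based Learning over MAC

Starting from a fixed $\theta_0$, GBMA with stepsize $\beta$ computes

$$\theta_{k+1}=\theta_k-\beta\Big(\frac1N\sum_{n=1}^N h_{n,k}\,g_n(\theta_k)+w_k\Big). \tag{3}$$

The gains $h_{n,k}\ge0$ are i.i.d. with mean $\mu_h>0$ and variance $\sigma_h^2$. The noise vectors $w_k\sim\mathcal N\big(0,\frac{\sigma_w^2}{E_NN^2}I_d\big)$ are independent of one another and of the gains. Here $E_N$ is the transmission energy coefficient. Write

$$\gamma\triangleq\beta\mu_h,\qquad \nu\triangleq\frac{d\sigma_w^2}{E_NN^2},\qquad r_k\triangleq\|\theta_k-\theta^*\|.$$

Given the past, $\theta_{k+1}$ has mean $\theta_k-\gamma\nabla F(\theta_k)$. The $N+1$ random terms in (3) are then independent, so their variances add. Hence, for any point $z$ determined by the past,

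$$\mathbb E_k\|\theta_{k+1}-z\|^2=\|\theta_k-\gamma\nabla F(\theta_k)-z\|^2+\beta^2\Big(\frac{\sigma_h^2}{N^2}\sum_{n=1}^N\|g_n(\theta_k)\|^2+\nu\Big). \tag{4}$$

The gradients grow at most linearly, so by induction every iterate has a finite second moment.

## IV. Preliminaries

**Definition 1.** A differentiable function $f$ on $\mathbb R^d$ is *$\mu$-strongly convex with $L$-Lipschitz gradient* if, for all $x,y$,

$$\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|.$$

Here $0\le\mu\le L$ and $L>0$. The case $\mu=0$ is ordinary convexity.

Integrating along the segment from $x$ to $z$ gives

$$\frac\mu2\|z-x\|^2\le D_x(z)\triangleq f(z)-f(x)-\langle\nabla f(x),z-x\rangle\le\frac L2\|z-x\|^2. \tag{5}$$

**Lemma 1.** *Let $f$ be as in Definition 1, and let $0<\gamma\le2/(\mu+L)$. For all $x,y$, the vector $u=x-y-\gamma(\nabla f(x)-\nabla f(y))$ satisfies $\|u\|\le(1-\gamma\mu)\|x-y\|$.*

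*Proof.* Let $q=1-\gamma\mu$, and assume $\rho=\|x-y\|>0$, since the case $x=y$ is trivial. The stepsize condition says that $1-\gamma L\ge-q$. So by (5),

$$R_x(z)\triangleq\tfrac12\|z-x\|^2-\gamma D_x(z)\qquad\text{satisfies}\qquad|R_x(z)|\le\tfrac q2\|z-x\|^2.$$

In $R_y-R_x$ the terms $\|z\|^2$ and $f(z)$ cancel, leaving an affine function of $z$ with gradient $u$. On the sphere with diameter $[x,y]$, its maximum and minimum therefore differ by exactly $\rho\|u\|$. On that sphere $\|z-x\|^2+\|z-y\|^2=\rho^2$, so $|R_y-R_x|\le q\rho^2/2$. Thus $\rho\|u\|\le q\rho^2$. $\square$

## V. Performance Analysis

The error at iteration $k$ is $\Delta_k\triangleq\mathbb E[F(\theta_k)]-F(\theta^*)$.

### A. Strongly Convex Objective with Lipschitz Gradient

**Theorem 1** ([1, Thm. 1]). *In the model of Section II, let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, where $\mu>0$. Suppose that*

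$$0<\beta<\min\left\{\frac{2}{\mu_h(\mu+L)},\ \frac{2\mu_h\mu LN}{\sigma_h^2\overline L^2(1+2\delta)(\mu+L)}\right\}, \tag{6}$$

*where the second entry is $+\infty$ if $\sigma_h=0$. Then*

$$c\triangleq1-\frac{2\beta\mu_h\mu L}{\mu+L}+\frac{\beta^2\sigma_h^2\overline L^2(1+2\delta)}{N}$$

*lies in $(0,1)$, and for every $k\ge0$,*

$$\Delta_k\le\frac L2c^kr_0^2+\frac{L\beta^2}{2(1-c)}\left(\frac{\sigma_h^2\delta\overline L^2(2+\delta)}{N}+\frac{d\sigma_w^2}{E_NN^2}\right). \tag{7}$$

See Appendix A for the proof.

### B. Convex Objective with Lipschitz Gradient

**Theorem 2.** *In the model of Section II, let $F$ be convex with $L$-Lipschitz gradient. Let $0<\beta<1/(L\mu_h)$ and $k\ge1$.*

*a) (Equal gains; [1, Thm. 2(a)].) Suppose that $h_{n,i}\equiv1$ and*

$$\mathbb E\|\nabla F(\theta_i)\|^2>\nu\qquad(1\le i\le k). \tag{8}$$

*Then $\Delta_k\le r_0^2/(2\beta k)+\beta\nu$.*

*b) (Fading; corrected form of [1, Thm. 2(b)].) Suppose that $\mathbb E\|g_n(\theta_i)\|^2\le B$ for all $n,i$, where $B$ may depend on $N$, and that*

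$$\mu_h^2\,\mathbb E\|\nabla F(\theta_i)\|^2\ge\frac{B\sigma_h^2}{N}+\nu\qquad(1\le i<k). \tag{9}$$

*Then*

$$\Delta_k\le\frac{r_0^2}{2\beta\mu_hk}+\frac{\beta}{\mu_h}\Big(\frac{B\sigma_h^2}{N}+\nu\Big). \tag{10}$$

*Without (8) or (9), each bound holds with its last term multiplied by $(k+3)/4$.*

See Appendix B for the proof.

### C. Discussion of Theorems 1 and 2

**1) The hypothesis under fading.** In [1], the bound (10) is asserted under (8) instead of (9). The argument there uses (8) to conclude that $\Delta_i$ decreases. But (8) accounts only for the receiver noise, and fading can also increase the error.

**2) Energy scaling.** The scaling laws of [1] survive this correction. Suppose that $E_N=\Omega(N^{\epsilon-2})$ and $B=O(N^{1-\epsilon})$ for some $\epsilon>0$, with $k$ and the other parameters fixed. The last sentence of Theorem 2 then gives the centralized bound $r_0^2/(2\gamma k)$ as $N\to\infty$, with no lower bound on the gradients.

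**3) Removing the diameter from the stepsize.** Lemma 1 also gives the following improvement of (2), which is not needed for either theorem:

$$\frac1N\sum_{n=1}^N\|g_n(\theta)\|^2\le\overline L^2\big(\|\theta-\theta^*\|^2+\delta^2\big). \tag{11}$$

It is proved in Appendix C. Using it in Appendix A replaces $\delta(2+\delta)$ in (7) by $\delta^2$, and replaces $c$ by

$$c'=(1-\gamma\mu)^2+\beta^2\sigma_h^2\overline L^2/N\le c.$$

The resulting bound holds whenever $0<\gamma\le2/(\mu+L)$ and $c'<1$. This range does not depend on $\delta$.

## VI. Examples

### A. The Local Minimizers Must Be Controlled

Take $d=1$, $N=2$, $\Theta=[-1,1]$, $f_{1,2}(\theta)=\frac12(\theta\mp A)^2$ and $\theta_0=\theta^*=0$. By (4), $\Delta_1\ge\beta^2\sigma_h^2A^2/4$. If $\sigma_h>0$, this is unbounded in $A$, while the right side of (7) does not depend on $A$. So the second convention of Section II cannot be dropped.

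### B. Condition (8) Is Insufficient under Fading

**Proposition 1.** *There are instances that satisfy the hypotheses of Theorem 2(b) with (8) in place of (9), and with $\|g_n\|^2\le B$ everywhere, in which the right side of (10) is below $7$ and $\Delta_k$ is arbitrarily large.*

*Proof. The objective.* Take an integer $m\ge5$, and put $d=m^2$ and $\alpha_i=1/(d+1-i)$. Following the triangular pattern of [13], use the standard basis $e_1,\dots,e_d$ to define

$$u_l=\sum_{i<l}\alpha_ie_i-2e_l\quad(1\le l\le d),\qquad z_j=-\sum_{l\le j}u_l\quad(0\le j\le d).$$

The $u_l$ form a basis, and $4\le\|u_l\|^2\le4+\pi^2/6<6$. The coordinate $z_{j,i}$ equals $2-(j-i)\alpha_i\ge1$ for $i\le j$, and is zero otherwise. Put $S_j=\sum_{i\le j}\alpha_iz_{j,i}$. Then

$$\langle u_l,z_j\rangle=S_j\ \ (l>j),\qquad\langle u_l,z_j\rangle\le S_j-2\ \ (l\le j),\qquad S_j\ge\ln\frac{d+1}{d+1-j}.$$

Define $\theta_0$ by $\langle u_l,\theta_0\rangle=\varepsilon(d+1-l)$ for all $l$, with $\varepsilon\in(0,1/d]$ small enough that $\|\theta_0\|\le1/2$. Let

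$$x_j=\theta_0+z_j,\qquad H(\theta)=\max\{0,\langle u_1,\theta\rangle,\dots,\langle u_d,\theta\rangle\}.$$

At $x_j$, for $0\le j<d$, the unique largest entry is $\langle u_{j+1},x_j\rangle=S_j+\varepsilon(d-j)$. At $-\theta_0$, the unique largest entry is $0$. So $H$ is affine near each of these points.

Let $F$ be the convolution of $H$ with a smooth, even probability density supported in a sufficiently small ball. Then $F=H$ near these points. Moreover, $F$ is convex and nonnegative, $\|\nabla F\|^2\le4+\pi^2/6$, and $\nabla F$ is $L$-Lipschitz for some finite $L$. Thus $\theta^*=-\theta_0$ is a minimizer, $F(\theta^*)=0$ and $r_0\le1$. For $j<d$,

$$x_j-\nabla F(x_j)=x_{j+1},\qquad F(x_j)\ge S_j.$$

*The channel.* Take $N=1$, $f_1=F$, $B=6$, $\beta=1$ and $\sigma_w=0$, and let $\Theta$ be a large ball. Let each gain equal $1$ with probability $p=(d-2m)/k$ and $0$ otherwise, where $k$ is so large that $p<\min\{1,1/L\}$. The stepsize condition then holds. Condition (8) holds because

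$$\mathbb E\|\nabla F(\theta_i)\|^2\ge4(1-p)^i>0=\nu.$$

The right side of (10) equals $r_0^2/(2pk)+6(1-p)<7$.

*The error.* The number $M$ of nonzero gains in the first $k$ steps has mean $d-2m$ and variance at most $m^2$. By Chebyshev's inequality, $d-4m<M<d$ with probability at least $3/4$. On this event, $\theta_k=x_M$ and $F(\theta_k)\ge S_M\ge\ln(m/4)$. Since $F\ge0$,

$$\Delta_k\ge\tfrac34\ln(m/4),$$

which is unbounded in $m$. $\square$

**Remark 1.** The failure persists with receiver noise and a unique minimizer. Fix an instance with $\Delta_k>7$, add $\eta\sqrt{1+\|\theta-\theta^*\|^2}$ to $F$, and take $\eta,\sigma_w>0$ small. The finitely many inequalities involved are strict, and the expectations are continuous in $(\eta,\sigma_w)$ by dominated convergence.

## VII. Conclusion

The strongly convex error bound for GBMA follows from one variance identity and one estimate on a sphere. The same identity gives the convex bounds through a telescoping sum. Under fading, a gradient condition that accounts only for receiver noise does not suffice for the convex last-iterate bound.

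## VIII. Appendix

### A. Proof of Theorem 1

Put $a=\beta^2\sigma_h^2\overline L^2/N$. Take $z=\theta^*$ in (4). Bounding the first term by Lemma 1 and the second by (2) gives

$$\mathbb E_k[r_{k+1}^2]\le(1-\gamma\mu)^2r_k^2+a(r_k+\delta)^2+\beta^2\nu.$$

It remains to match constants. Since $\gamma<2/(\mu+L)$ and $r_k\le r_k^2+1$,

$$0<(1-\gamma\mu)^2=1-\gamma\mu(2-\gamma\mu)\le1-\frac{2\gamma\mu L}{\mu+L},\qquad(r_k+\delta)^2\le(1+2\delta)r_k^2+\delta(2+\delta).$$

Hence $c>0$ and $\mathbb E[r_{k+1}^2]\le c\,\mathbb E[r_k^2]+b$, where $b=a\delta(2+\delta)+\beta^2\nu$. The second restriction in (6) says exactly that $c<1$. By (5) at $x=\theta^*$ and the geometric series,

$$\Delta_k\le\frac L2\,\mathbb E[r_k^2]\le\frac L2\Big(c^kr_0^2+\frac b{1-c}\Big),$$

which is (7). $\square$

### B. Proof of Theorem 2

We treat both parts together. Put $G_i=\gamma^2\,\mathbb E\|\nabla F(\theta_i)\|^2$. Let $V=\beta^2\nu$ in part (a), and $V=\beta^2(B\sigma_h^2/N+\nu)$ in part (b). In either case, $V$ bounds the expectation of the last term of (4).

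Convexity and (4) with $z=\theta^*$ give

$$\mathbb E[r_{i+1}^2]\le\mathbb E[r_i^2]-2\gamma\Delta_i+G_i+V.$$

The upper bound in (5), identity (4) with $z=\theta_i$, and $\gamma L<1$ give

$$2\gamma\Delta_{i+1}\le2\gamma\Delta_i-2G_i+\gamma L(G_i+V)\le2\gamma\Delta_i-(G_i-V).$$

Add $i+1$ times the second inequality to the first. The potential $\Phi_i=\mathbb E[r_i^2]+2\gamma i\Delta_i$ then satisfies $\Phi_{i+1}\le\Phi_i+2V-i(G_i-V)$. Therefore

$$2\gamma k\Delta_k\le\Phi_k\le r_0^2+2kV-\sum_{i=1}^{k-1}i\,(G_i-V).$$

Under (8) in part (a), or (9) in part (b), every summand is nonnegative. Without these conditions, the sum is at least $-k(k-1)V/2$. Dividing by $2\gamma k$ proves all the claims. $\square$

### C. Proof of the Improvement (11)

Translate the parameter and rescale the losses so that $\theta^*=0$ and $\overline L=1$. The vectors $b_n=g_n(0)$ sum to zero. Put $s^2=\frac1N\sum_n\|b_n\|^2$. We apply Lemma 1 to $f_n$ twice, with $(\mu,L,\gamma)=(0,1,2)$ and $y=0$.

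Taking $x=\theta$ gives $\|\theta+2b_n-2g_n(\theta)\|\le\|\theta\|$. Hence $4\|g_n(\theta)\|^2\le2\|\theta\|^2+2\|\theta+2b_n\|^2$, and averaging yields

$$\frac1N\sum_n\|g_n(\theta)\|^2\le\|\theta\|^2+2s^2.$$

Taking $x=\theta_n^*$ gives $\|\theta_n^*+2b_n\|\le\|\theta_n^*\|$, that is, $\|b_n\|^2\le-\langle b_n,\theta_n^*\rangle$. With $\bar\theta$ the mean of the $\theta_n^*$, it follows that $s^2\le\frac1N\sum_n\langle b_n,\bar\theta-\theta_n^*\rangle$. By the Cauchy–Schwarz inequality,

$$s^2\le\frac1N\sum_n\|\theta_n^*-\bar\theta\|^2=\frac1{2N^2}\sum_{n,l}\|\theta_n^*-\theta_l^*\|^2\le\frac{\delta^2}2.$$

The last two displays give (11). $\square$
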